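# Time-Consistent Risk Measures on Orlicz Hearts and Their Entropic Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relevant, time-consistent risk measure that depends only on distributions is known to be entropic. We show what remains of this fact when only time-consistency is assumed. Suppose that every date brings an independent fair coin toss. Then every time-consistent monetary risk measure over sufficiently many dates is, at some date, close to an entropic risk measure with a random parameter on all functions of $N$ suitably chosen independent signs that obey a given bound, once these functions are altered on an event of small probability. The number of dates needed does not depend on the risk measure. With infinitely many dates and a uniform continuity condition, which holds for all real-valued convex risk measures on Orlicz hearts, no alteration is needed and the initial risk measure is approximated on atomless $\sigma$-algebras. We deduce that, with infinitely many dates, an Orlicz heart carries a real-valued, time-consistent convex risk measure that guarantees a positive loading for some distribution if and only if its Young function grows at least exponentially. This excludes $L^p$ for $1\le p<\infty$. In a Brownian filtration there is a second threshold: non-linear, real-valued, time-consistent convex risk measures exist if and only if the Young function eventually dominates $x\exp(c\sqrt{\log x})$ for some $c>0$.

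**Key Words:** monetary risk measures, time-consistency, entropic risk measures, law invariance, Orlicz hearts, non-linear expectations

## 1 Introduction

The risk measures of Artzner et al. (1999), Föllmer and Schied (2002) and Frittelli and Rosazza Gianin (2002) assign capital requirements to uncertain positions. Cheridito and Li (2009) showed that Orlicz hearts $M^\Phi$ are good domains for them when positions are unbounded. A real-valued convex risk measure on $M^\Phi$ is automatically continuous and has a robust representation, and every heart carries many law-invariant examples. When information arrives over time, one also asks for conditional risk measures $\rho_t$ that are time-consistent:

$$\rho_s(X)=\rho_s(-\rho_t(X)),\qquad s\le t. \tag{1.1}$$

The standard example is the conditional version of the entropic risk measure

$$\mathrm{Ent}_\theta(X)=\frac1\theta\log \mathrm E\big[e^{-\theta X}\big], \tag{1.2}$$

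which needs exponential moments and is not real-valued on $L^p$.

Kupper and Schachermayer (2009) proved that on a standard filtered space, (1.2) and its limiting cases are the only relevant, law-invariant solutions of (1.1). Gerber (1974) is an actuarial forerunner. Föllmer (2014) and Beiglböck et al. (2026) give two-period versions, and Bensaid et al. (2026) treat continuous time. All these characterizations assume law invariance. Without it there are many solutions of (1.1), including many on $L^p$, because one can compose arbitrary one-step risk measures (Cheridito and Kupper, 2011) or solve backward equations (Peng, 1997; Delbaen et al., 2010). Among them, (1.2) appears to have no special role.

We show that it does. Assume that there are infinitely many dates, each with a new fair coin toss, and that $\rho=\rho_0$ is uniformly continuous in probability on uniformly bounded sets. Neither law invariance, convexity nor relevance is required. Then there are a real random variable $\Theta$ and uniformly distributed random variables $W_n$ such that for every $B$,

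$$\sup_{|f|\le B}\big|\rho(f(W_n))-\rho\big(-\mathrm{Ent}_\Theta(f(W_n))\big)\big|\longrightarrow0 . \tag{1.3}$$

Here $\Theta$ is substituted for $\theta$ after the expectation in (1.2) has been taken. If $\Theta$ is a constant $\theta$, the second term is simply $\mathrm{Ent}_\theta(f(W_n))$. This is the case when the one-step risk measures are fixed functions of the conditional law, but in general $\Theta$ has to be random. We also prove a version for finitely many dates. It needs no continuity, but positions may be altered on a small event. The required number of dates is the same for all risk measures. It comes from a compactness argument, and we do not estimate it.

This result determines which Orlicz hearts allow time-consistency to be combined with a loading that is guaranteed by the distribution of a position. Unless $\Phi$ grows at least exponentially, every real-valued, time-consistent convex risk measure on $M^\Phi$ in the setting of (1.3) satisfies

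$$\inf\{\rho(Y): Y\sim X\}\le \mathrm E[-X]\qquad\text{for all }X\in M^\Phi, \tag{1.4}$$

where $\sim$ is equality in law. So the loading for any loss distribution, however dispersed, can be made arbitrarily small by changing how the loss is revealed. In a Brownian filtration we also find the hearts on which all such risk measures are linear. This gives three regimes:

* If $\Phi$ eventually dominates none of the functions $x\exp(c\sqrt{\log x})$, $c>0$, as for $L^1$ and $L\log L$, there are only linear ones.
* If $\Phi$ eventually dominates one of these but no exponential, as for $L^p$ with $1<p<\infty$, there are non-linear ones, and all of them satisfy (1.4).
* If $\Phi$ eventually dominates an exponential, (1.2) is available and (1.4) can fail.

Several ideas in the proofs have antecedents. That smooth preferences price small risks by their variance goes back to Pratt (1964). Random walks with small steps are used by Kupper and Schachermayer (2009), and Stadje (2010) obtains backward equations as limits of rescaled binomial schemes. Here the risk measure is given and cannot be rescaled. It need not be smooth, and it may change with time and state. We deal with the lack of smoothness by spreading the step sizes over many scales, in the spirit of the theorem of Krivine (1976) on $\ell^p$-spaces inside Banach lattices. The function $x\exp(c\sqrt{\log x})$ was identified by Hu and Tang (2018) for backward equations with linearly growing generators, and the existence part of our second threshold is essentially their estimate. What we add there is necessity for all convex risk measures.

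Section 2 fixes the notation. Section 3 treats a single one-step rule that is applied repeatedly. Section 4 transfers the result to arbitrary time-consistent risk measures and contains the main results, Theorems 4.3 and 4.4. The two thresholds for Orlicz hearts are proved in Section 5. The examples in Section 6 explain the restrictions in our statements.

## 2 Notation and definitions

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with a filtration $(\mathcal F_t)$ that generates $\mathcal F$ and has trivial $\mathcal F_0$. Except in Subsection 5.2 and the last example, the dates are $t=0,1,2,\dots$, up to a finite or infinite horizon, and we assume:

(R) **Richness:** For every date $t\ge1$ there is an $\mathcal F_t$-measurable $\xi_t$, independent of $\mathcal F_{t-1}$, with $\mathbb P[\xi_t=1]=\mathbb P[\xi_t=-1]=1/2$.

The infinite-horizon case includes the binomial tree as well as a Brownian filtration on $[0,1]$ observed at the times $1-2^{-t}$.

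**Definition 2.1** *A time-consistent monetary risk measure is a family of mappings $\rho_t:L^\infty\to L^\infty(\mathcal F_t)$ that satisfies (1.1) and*

(N) **Normalization:** $\rho_t(0)=0$

(M) **Monotonicity:** $\rho_t(X)\ge\rho_t(Y)$ *if* $X\le Y$

(T) **Translation property:** $\rho_t(X+m)=\rho_t(X)-m$ *for* $m\in L^\infty(\mathcal F_t)$.

We write $\rho=\rho_0$. In proofs we work with losses and put $\pi_t(X)=\rho_t(-X)$ and $\pi=\pi_0$. By (M) and (T), $|\pi_t(X)-\pi_t(Y)|\le m$ whenever $|X-Y|\le m\in L^\infty(\mathcal F_t)$. So $\pi_t$ is 1-Lipschitz for $\|\cdot\|_\infty$. It is also local: if $X=Y$ on $A\in\mathcal F_t$, then $\pi_t(X)=\pi_t(Y)$ on $A$. Define

$$w_B(\delta):=\sup\{|\rho(X)-\rho(Y)|:\ |X|,|Y|\le B,\ \mathrm E|X-Y|\le\delta\}.$$

Some of our results use the following condition.

(U) **Uniform continuity:** $\lim_{\delta\downarrow0}w_B(\delta)=0$ for every $B>0$.

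For a bounded random variable $f$ on any probability space, put $K_\theta(f)=\theta^{-1}\log\mathrm E[e^{\theta f}]$. For $\theta=-\infty,0,\infty$, this is read as the essential infimum, the mean and the essential supremum. Thus $\mathrm{Ent}_\theta(X)=K_\theta(-X)$. For a random parameter $\Theta$, $K_\Theta(f)$ denotes the random variable $\omega\mapsto K_{\Theta(\omega)}(f)$, and likewise for $\mathrm{Ent}_\Theta$.

If $|f|\le B$ and $\Lambda(\theta)=\log \mathrm E[e^{\theta f}]$, then $K_\theta(f)=\int_0^1\Lambda'(s\theta)\,ds$ and $0\le\Lambda''\le B^2$. Hence

$$0\le K_{\theta'}(f)-K_\theta(f)\le B^2(\theta'-\theta)/2\qquad\text{for real }\theta\le\theta'. \tag{2.1}$$

The cube $C_m=\{-1,1\}^m$ and the interval $[0,1]$ always carry the uniform distribution.

## 3 Binomial schemes

A *driver* is a 1-Lipschitz function $g:\mathbb R\to\mathbb R$ with $g(0)=0$. Under locally uniform convergence, the set $\mathcal G$ of drivers is compact and metrizable. We write $d_B(g,h)=\sup_{|y|\le B}|g(y)-h(y)|$.

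For $g\in\mathcal G$ and $f:C_m\to\mathbb R$, define $f_j:C_j\to\mathbb R$ backwards from $f_m=f$ as follows. Write $f_j=u_j+v_jx_j$, where $u_j,v_j$ depend only on $x_1,\dots,x_{j-1}$, and put $f_{j-1}=u_j+g(v_j)$. Thus

$$f_j=f_{j-1}+v_jx_j-g(v_j). \tag{3.1}$$

Let $\mathcal E^g[f]:=f_0$. Since $g$ is 1-Lipschitz, each step is increasing in the two values $u_j\pm v_j$. It also commutes with the addition of constants. So $\mathcal E^g$ is increasing and 1-Lipschitz in the supremum norm. If $|f|\le B$, then all $f_j$ and $v_j$ are bounded by $B$, and changing the driver one step at a time gives

$$|\mathcal E^g[f]-\mathcal E^h[f]|\le m\,d_B(g,h). \tag{3.2}$$

For $e_\theta(y)=\theta^{-1}\log\cosh(\theta y)$, with $e_0=0$, one has $\mathcal E^{e_\theta}=K_\theta$.

We attach a parameter to every driver. For $n\geq 2$ let

$$\theta_n(g):=\frac1{\log n}\int_{n^{-5}}^{n^{-4}}\frac{g(u)+g(-u)}{u^3}\,du .$$

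If $g(y)/y^2$ is bounded on $\mathbb R\setminus\{0\}$, put $\theta(g):=\limsup_n\theta_n(g)\in\mathbb R$. If it is unbounded from above, put $\theta(g):=\infty$. In the remaining case put $\theta(g):=-\infty$. The mapping $g\mapsto\theta(g)$ is Borel measurable.

The average over scales is needed because a single scale need not produce a quadratic driver. If $g(y)=y^2(2+\sin\log|y|)$ near $0$, no limit point of $g(\lambda\,\cdot)/\lambda^2$ for $\lambda\to0$ is quadratic.

Call $b:C_m\to\{-1,1\}$ *balanced* if it has mean zero. Then $g^b(y):=\mathcal E^g[yb]$ is again a driver. It describes how the scheme evaluates bets on the compound coin $b$.

**Lemma 3.1** *There are balanced functions $b_n$ such that $g^{b_n}-e_{\theta_n(g)}\to0$ locally uniformly for every driver $g$ for which $g(y)/y^2$ is bounded.*

*Proof.* The construction will not depend on $g$. Assume $|g(y)|\le cy^2$ and write $\theta_n=\theta_n(g)$, so that $|\theta_n|\le2c$.

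*Step 1: a random step size.* Let $\tilde\lambda$ have density $c_n|u|^{-3}$ on $\{n^{-5}\le|u|\le n^{-4}\}$, where $c_n$ is the normalizing constant. Then $\mathrm E[\tilde\lambda^2]=2c_n\log n$, and for $z\ne0$,

$$\mathrm E[g(z\tilde\lambda)]=c_nz^2\int_{|z|n^{-5}}^{|z|n^{-4}}\frac{g(u)+g(-u)}{u^3}\,du .$$

The integrand is at most $2c/u$ in absolute value. Moving the endpoints back to $n^{-5}$ and $n^{-4}$ therefore gives

$$\Big|\mathrm E[g(z\tilde\lambda)]-\tfrac12\theta_nz^2\,\mathrm E[\tilde\lambda^2]\Big|\le \frac{2c\,z^2\,\big|\log|z|\big|}{\log n}\,\mathrm E[\tilde\lambda^2].$$

Put $\ell=\lceil8\log_2n\rceil$. Let $\lambda:C_\ell\to\mathbb R$ list the values of the quantile function of $\tilde\lambda$ at the midpoints of the $2^\ell$ dyadic intervals. Then $n^{-5}\le|\lambda|\le n^{-4}$, and the quantile coupling satisfies $\mathrm E|\lambda-\tilde\lambda|\le2n^{-12}$. Since $s_n:=\mathrm E[\lambda^2]\ge n^{-10}$, we obtain, uniformly for $z$ in bounded sets,

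$$\mathrm E[g(z\lambda)]=\tfrac12\theta_nz^2s_n+o(s_n). \tag{3.3}$$

*Step 2: one block.* Define $\zeta=\lambda(x_1,\dots,x_\ell)\,x_{\ell+1}$ on $C_{\ell+1}$. Let $\varphi$ range over functions whose first three derivatives are bounded by a fixed constant. All error terms below are uniform in $\varphi$. The first step of the backward recursion for $\varphi(\zeta)$ produces

$$\frac{\varphi(\lambda)+\varphi(-\lambda)}2+g\Big(\frac{\varphi(\lambda)-\varphi(-\lambda)}2\Big)=\varphi(0)+\tfrac12\varphi''(0)\lambda^2+g(\varphi'(0)\lambda)+O(|\lambda|^3).$$

This function on $C_\ell$ is within $O(n^{-8})$ of the constant $\varphi(0)$. By (3.2) with $h=0$, its value under $\mathcal E^g$ differs from its mean by $O(\ell n^{-16})=o(s_n)$. So (3.3) yields

$$\mathcal E^g[\varphi(\zeta)]=\varphi(0)+\tfrac12\big(\varphi''(0)+\theta_n\varphi'(0)^2\big)s_n+o(s_n).$$

The same computation applies to $e_{\theta_n}$ in place of $g$, because $|e_{\theta_n}(y)|\le cy^2$ and $e_{\theta_n}(y)=\theta_ny^2/2+O(y^4)$ uniformly in $n$. Hence

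$$\mathcal E^g[\varphi(\zeta)]=K_{\theta_n}(\varphi(\zeta))+o(s_n). \tag{3.4}$$

*Step 3: many blocks.* Concatenate $k=\lfloor1/s_n\rfloor$ blocks, and let $S_j=\zeta_1+\dots+\zeta_j$ be the partial sums of their increments. Let $\psi$ be bounded with three bounded derivatives, and put $\psi_j(x)=K_{\theta_n}(\psi(x+S_{k-j}))$. Then

$$\psi_j'(x)=\frac{\mathrm E\big[\psi'(x+S_{k-j})\,e^{\theta_n\psi(x+S_{k-j})}\big]}{\mathrm E\big[e^{\theta_n\psi(x+S_{k-j})}\big]},$$

so the first three derivatives of $\psi_j$ are bounded uniformly in $j$ and $n$. Moreover, $\psi_k=\psi$ and $\psi_{j-1}(x)=K_{\theta_n}(\psi_j(x+\zeta))$. Apply (3.4) to each block, beginning with the last. The errors add up to $k\,o(s_n)=o(1)$. Therefore

$$\mathcal E^g[\psi(S_k)]=K_{\theta_n}(\psi(S_k))+o(1)=K_{\theta_n}(\psi(Z))+o(1) \tag{3.5}$$

for a standard normal $Z$. The second equality follows from (2.1) and the central limit theorem, since $|\zeta|\le n^{-4}$ and $ks_n\to1$.

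Let $b_n$ be the sign of $S_k$, with one further coordinate to break ties. It is balanced by symmetry. Given $y$ and $\delta>0$, choose smooth $\psi^\pm$, bounded by $|y|$, with $\psi^-\le y\,\mathrm{sign}\le\psi^+$, equality outside $[-\delta,\delta]$, and $\psi^\pm(0)=\pm|y|$. Then $g^{b_n}(y)$ lies between the two numbers $\mathcal E^g[\psi^\pm(S_k)]$. As $\delta\downarrow0$, $K_\theta(\psi^\pm(Z))\to e_\theta(y)$ uniformly for $|\theta|\le2c$. So (3.5) gives pointwise convergence. It is locally uniform because drivers are 1-Lipschitz. □

**Definition 3.2** *Fix $N\in\mathbb N$ and $B,\varepsilon>0$. A plan is a tuple $p=(g,\theta,m,\beta,D)$, where $g\in\mathcal G$, $\theta\in[-\infty,\infty]$, $\beta:C_m\to C_N$ is measure-preserving and $D\subset C_m$ has probability at most $\varepsilon$, with the following property. For every $f:C_N\to[-B,B]$, the function*

$$f^p:=(f\circ\beta)\,1_{D^c}+K_\theta(f)\,1_D$$

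*satisfies $|\mathcal E^g[f^p]-K_\theta(f)|\le\varepsilon$. The neighborhood of the plan is $O_p:=\{h\in\mathcal G:d_B(g,h)<\varepsilon/m\}$.*

**Proposition 3.3** *For all $N,B,\varepsilon$ and every $g\in\mathcal G$, there is a plan with driver $g$ and parameter $\theta(g)$.*

*Proof.* Suppose first that $\theta=\theta(g)$ is finite. By Lemma 3.1 there is a balanced $b$ with $d_B(g^b,e_\theta)\le\varepsilon/N$. Let $\beta$ apply $b$ to $N$ consecutive groups of coordinates, and let $D=\emptyset$. Then $\mathcal E^g[f\circ\beta]=\mathcal E^{g^b}[f]$, which by (3.2) is within $\varepsilon$ of $K_\theta(f)$.

Now let $\theta(g)=\infty$. Choose $y$ such that $\kappa=g(y)/y^2$ satisfies $\kappa\ge4/\varepsilon$ and $e^{-\kappa\varepsilon}\le\varepsilon/2$. Since $|g(y)|\le|y|$, we have $|y|\le1/\kappa$. So the walk

$$R_j=\sum_{i\le j}\big(yx_i-g(y)\big)$$

has steps of size at most $\varepsilon/2$. Let $\tau$ be its exit time from $(-2B,\varepsilon/2)$.

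Under the uniform distribution the walk has negative drift, so $\mathbb P[\tau>k]\le\varepsilon/2$ for some $k$. The inequality $\cosh(2\kappa y)\le e^{2\kappa^2y^2}$ shows that $e^{2\kappa R_j}$ is a supermartingale. Hence the walk exits at the top with probability at most $e^{-\kappa\varepsilon}$, and $D=\{R_{\tau\wedge k}>-2B\}$ has probability at most $\varepsilon$. By (3.1),

$$0=\mathcal E^g[R_{\tau\wedge k}]\le\varepsilon+\mathcal E^g[-2B\,1_{D^c}].$$

Put $m=k+N$, and let $\beta$ be the projection on the last $N$ coordinates. Then $\max f-2B\,1_{D^c}\le f^p\le\max f$. So $\mathcal E^g[f^p]$ is within $\varepsilon$ of $\max f=K_\infty(f)$.

If $\theta(g)=-\infty$, apply this to $\tilde g(y)=-g(-y)$ and use $\mathcal E^g[f]=-\mathcal E^{\tilde g}[-f]$. □

## 4 Entropic restrictions

In this section $(\rho_t)$ is a time-consistent monetary risk measure. Its *drivers* are

$$g_t(y):=\pi_{t-1}(y\xi_t),\qquad t\ge1 .$$

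Choosing versions for rational $y$ and extending by continuity makes $g_t$ an $\mathcal F_{t-1}$-measurable random element of $\mathcal G$. The following identity is familiar from backward difference equations; see Cohen and Elliott (2010).

**Lemma 4.1** *If $V_r\in L^\infty(\mathcal F_{r-1})$ for $t<r\le T$, then*

$$\pi_t\Big(\sum_{r=t+1}^T\big(V_r\xi_r-g_r(V_r)\big)\Big)=0 .$$

*Proof.* Locality gives $\pi_{r-1}(V_r\xi_r)=g_r(V_r)$ for simple $V_r$, and uniform approximation extends this to bounded $V_r$. By (T) and (1.1), the summands can now be removed one by one, beginning with the last. □

### 4.1 Finitely many dates

A plan can be carried out by betting only on dates at which the current driver lies in its neighborhood. We identify a mapping $f:C_N\to L^\infty(\mathcal F_t)$ with a random function on $C_N$, and we apply $K_\theta$ and $\mathcal E^g$ to it for each $\omega$ separately.

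**Lemma 4.2** *Fix $N,B,\varepsilon$. Let $p=(g,\theta,m,\beta,D)$ be an $\mathcal F_t$-measurable random plan with finitely many values and $m\le m^*$. Let $T\ge t+m^*$ be a date, and let $H$ be the event that $g_r\in O_p$ for at least $m$ dates $r\in(t,T-m^*]$.*

*Then there are an $\mathcal F_T$-measurable $\eta$, uniform on $C_N$ and independent of $\mathcal F_t$, and an event $A$ with $\mathbb P[A]\ge\mathbb P[H]-\varepsilon$ such that the following holds. For every $f:C_N\to L^\infty(\mathcal F_t)$ bounded by $B$, there is a $Y$ with*

$$|Y|\le B,\qquad Y=f(\eta)\text{ on }A,\qquad|\pi_t(Y)-K_\theta(f)|\le2\varepsilon .$$

*Proof.* Call $r\in(t,T]$ active if $g_r\in O_p$ or $r>T-m^*$. Let $\tau_1<\dots<\tau_m$ be the first $m$ active dates, and put $x_j=\xi_{\tau_j}$.

On each event on which $p$ is constant, the intersection of $\{\tau_j=r\}$ with any event determined by $\mathcal F_t$ and $x_1,\dots,x_{j-1}$ belongs to $\mathcal F_{r-1}$. By (R), $x=(x_1,\dots,x_m)$ is therefore uniform on $C_m$ conditionally on $\mathcal F_t$. So $\eta=\beta(x)$ and $A=H\cap\{x\notin D\}$ have the stated distributional properties.

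Let $f^p_j$ and $v_j$ be the functions in the recursion (3.1) for $f^p$ and $g$. Let $J$ be the number of $j\le m$ with $\tau_j\le T-m^*$, and set $Y=f^p_J(x_1,\dots,x_J)$. Then $|Y|\le B$, and $Y=f(\eta)$ on $A$. The random variables

$$V_r=\sum_{j\le m}v_j(x_1,\dots,x_{j-1})\,1_{\{\tau_j=r\}}$$

are $\mathcal F_{r-1}$-measurable and bounded by $B$, and by (3.1),

$$Y=\mathcal E^g[f^p]+\sum_{r=t+1}^{T-m^*}\big(V_r\xi_r-g(V_r)\big).$$

Replacing $g(V_r)$ by $g_r(V_r)$ changes at most $m$ terms, each by less than $\varepsilon/m$. Lemma 4.1 gives $|\pi_t(Y)-\mathcal E^g[f^p]|\le\varepsilon$, and Definition 3.2 completes the proof. □

It remains to choose a plan whose neighborhood will be visited often enough. This can be done without any knowledge of how the drivers evolve, by averaging over the starting date. Drucker (2013) uses random starting dates for other problems of prediction in arbitrary sequences.

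**Theorem 4.3** *For all $N\in\mathbb N$ and $B,\varepsilon>0$, there is a number $T=T(N,B,\varepsilon)$ with the following property. For every filtration with horizon at least $T$ that satisfies* (R)*, and every time-consistent monetary risk measure on it, there exist*

(i) *a date $t<T$ and an $\mathcal F_t$-measurable $\Theta$ with values in $[-\infty,\infty]$,*

(ii) *an $\mathcal F_T$-measurable $\eta$, uniform on $C_N$ and independent of $\mathcal F_t$,*

(iii) *an event $A$ with $\mathbb P[A]\ge1-\varepsilon$,*

*such that every $\sigma(\eta)$-measurable $X$ with $|X|\le B$ agrees on $A$ with a position $Y$ satisfying $|Y|\le B$ and*

$$|\rho_t(Y)-\mathrm{Ent}_\Theta(X)|\le\varepsilon . \tag{4.1}$$

*In particular, for all such $X$,*

$$|\rho(X)-\rho(-\mathrm{Ent}_\Theta(X))|\le\varepsilon+w_B(2B\varepsilon). \tag{4.2}$$

*Proof.* Consider plans for $(N,B,\varepsilon/2)$. By Proposition 3.3, their neighborhoods form an open cover of the compact space $\mathcal G$. Choose plans $p_1,\dots,p_L$ whose neighborhoods cover $\mathcal G$, and let $m^*$ be the largest of their lengths $m$. Put $T_0=\lceil2Lm^*/\varepsilon\rceil$ and $T=T_0+m^*$. These choices involve neither the filtration nor the risk measure.

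Let $i(r)$ be the least $i$ with $g_r\in O_{p_i}$. It is $\mathcal F_{r-1}$-measurable. Call $r\in\{1,\dots,T_0\}$ late if fewer than $m^*$ dates $r'\in[r,T_0]$ satisfy $i(r')=i(r)$. For every $\omega$, there are at most $Lm^*$ late dates. Hence some deterministic $r$ is late with probability at most $Lm^*/T_0\le\varepsilon/2$.

Apply Lemma 4.2 with $t=r-1$ and $p=p_{i(r)}$, and let $\Theta$ be the parameter of $p$. Since $\mathbb P[H]\ge1-\varepsilon/2$, this gives (4.1) after a change of signs. Finally, (4.2) follows from (4.1), (1.1) and $\mathrm E|X-Y|\le2B\varepsilon$. □

### 4.2 Infinitely many dates

With an infinite horizon and (U), one real-valued parameter serves for all accuracies, and the $N$ signs can be replaced by an atomless $\sigma$-algebra. Let $\mathcal T=\bigcap_t\sigma(g_r:r\ge t)$.

**Theorem 4.4** *Assume that the horizon is infinite and that* (U) *holds. Then there are a real-valued, $\mathcal T$-measurable $\Theta$ and random variables $W_n$, uniform on $[0,1]$ and independent of $\mathcal F_n$, such that for all $U\in L^\infty$ and $B>0$,*

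$$\lim_{n\to\infty}\ \sup\Big\{\big|\rho(U+X)-\rho\big(U-\mathrm{Ent}_\Theta(X)\big)\big|:\ X\in L^\infty(\sigma(W_n)),\ |X|\le B\Big\}=0 . \tag{4.3}$$

*One can take $\Theta\ge0$ if all $\rho_t$ are convex, and $\Theta=0$ if they are positively homogeneous.*

*Proof.* The cluster points of $(g_r)$ form a non-empty compact random subset of $\mathcal G$. In a metric $d$ for $\mathcal G$, its distance from a fixed $g$ is $\liminf_rd(g,g_r)$, which is $\mathcal T$-measurable. By the Kuratowski–Ryll-Nardzewski selection theorem, there is a $\mathcal T$-measurable cluster point $h$. Put

$$\Theta_0=\theta(h),\qquad\Theta=\Theta_0\text{ on }\{|\Theta_0|<\infty\},\qquad \Theta=0\text{ elsewhere}.$$

If all $\rho_t$ are convex, then $h(u)+h(-u)\ge0$, so $\Theta\ge0$. If they are positively homogeneous, so is $h$. Then either $h=0$ or $\Theta_0$ is infinite, and $\Theta=0$ in both cases.

*Step 1.* We claim that for all $N,B,\delta$ and $t$, there is an $\eta$, uniform on $C_N$, independent of $\mathcal F_t$ and measurable with respect to some $\mathcal F_T$, such that

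$$|\pi(f(\eta))-\pi(K_{\Theta_0}(f))|\le\delta\quad\text{for all }f:C_N\to L^\infty(\mathcal F_t)\text{ bounded by }B. \tag{4.4}$$

It suffices to prove this for large $t$. We approach the cluster point through an adapted guess, as in Austin et al. (1974). For a plan $p$ for $(N,B,\varepsilon)$ with parameter $\theta$, the set

$$O_p\times\Big\{\theta':\ \max_{f:C_N\to[-B,B]}|K_{\theta'}(f)-K_\theta(f)|<\varepsilon\Big\}$$

is open in $\mathcal G\times[-\infty,\infty]$. By Proposition 3.3 these sets cover the graph of $g\mapsto\theta(g)$, and by separability countably many suffice. Let $p$ be the first of these countably many plans whose set contains $(h,\Theta_0)$.

For large $t$ there is an $\mathcal F_t$-measurable plan $p'$ with finitely many values and $\mathbb P[p'\ne p]\le\varepsilon$. On $\{p'=p\}$, the sequence $(g_r)$ visits $O_{p'}$ infinitely often. So Lemma 4.2 applies to $p'$ with $\mathbb P[H]\ge1-2\varepsilon$ if $T$ is large. The left side of (4.4) is then at most

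$$w_B(6B\varepsilon)+2\varepsilon+w_B(\varepsilon+2B\varepsilon).$$

By (U), this is at most $\delta$ for small $\varepsilon$.

*Step 2.* We show that $\Theta_0$ may be replaced by $\Theta$ in (4.4). Let $A=\{\Theta_0=\infty\}$ and $U\in L^\infty(\mathcal F_t)$, and take $f=U+1_{\{(1,\dots,1)\}}$. Then $K_{\Theta_0}(f)\ge U+1_A$, while $\mathrm E|f(\eta)-U|=2^{-N}$. Letting $N\to\infty$ and $\delta\to0$ gives $\pi(U+1_A)=\pi(U)$.

By (U), this extends to all $U\in L^\infty$. By iteration, $\pi(U+k1_A)=\pi(U)$ for all integers $k$. So by monotonicity, $\pi(U)$ does not depend on the values of $U$ on $A$. The same argument with $f=U-1_{\{(1,\dots,1)\}}$ applies to $\{\Theta_0=-\infty\}$.

*Step 3.* Fix $n$, and choose $\delta_j>0$ with $\delta_j+2w_n(\delta_j)\le2^{-j}/n$. We construct signs $\eta_1,\eta_2,\dots$ inductively. Choose $t_j\ge n$ so large that $\eta_1,\dots,\eta_{j-1}$ are $\mathcal F_{t_j}$-measurable and some real $\mathcal F_{t_j}$-measurable $\Theta_j$ satisfies

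$$\mathrm E[D_j]\le\delta_j,\qquad\text{where }D_j:=\min\{2n,\ n^2|\Theta-\Theta_j|\}.$$

Then let $\eta_j$ be given by Steps 1 and 2 for $(N,B,\delta,t)=(1,n,\delta_j,t_j)$. The $\eta_j$ are independent fair signs, jointly independent of $\mathcal F_n$.

Let $N$ be arbitrary and $f:C_N\to L^\infty(\mathcal F_n)$ bounded by $n$. Put $X_j(\theta)=K_\theta(f(\eta_1,\dots,\eta_j,\cdot))$. We can write $X_j(\Theta_j)=\varphi(\eta_j)$ for

$$\varphi(x)=K_{\Theta_j}\big(f(\eta_1,\dots,\eta_{j-1},x,\cdot)\big)\in L^\infty(\mathcal F_{t_j}),\qquad x\in C_1.$$

So $\pi(X_j(\Theta_j))$ is within $\delta_j$ of $\pi(K_\Theta(\varphi))$. By (2.1) and the tower property of $K_\theta$,

$$|X_j(\Theta_j)-X_j(\Theta)|\le D_j\qquad\text{and}\qquad|K_\Theta(\varphi)-X_{j-1}(\Theta)|\le D_j .$$

Hence $|\pi(X_j(\Theta))-\pi(X_{j-1}(\Theta))|\le2^{-j}/n$. Summation gives

$$|\pi(f(\eta_1,\dots,\eta_N))-\pi(K_\Theta(f))|\le1/n .$$

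Put $W_n=\sum_j2^{-j-1}(1+\eta_j)$. By martingale convergence and (U), the last estimate implies $|\pi(U+X)-\pi(U+K_\Theta(X))|\le1/n$ for all $U\in L^\infty(\mathcal F_n)$ and $X\in L^\infty(\sigma(W_n))$ with $\|U\|_\infty+\|X\|_\infty\le n$. For general $U$, replacing it by $\mathrm E[U\,|\,\mathcal F_n]$ causes an error that tends to zero uniformly in $|X|\le B$, again by (U). This proves (4.3). □

**Corollary 4.5** *Under the assumptions of Theorem 4.4, every $X\in L^\infty$ satisfies*

$$\inf_{Y\sim X}\rho(Y)\ \le\ \rho(-\mathrm{Ent}_\Theta(X))\ \le\ \sup_{Y\sim X}\rho(Y). \tag{4.5}$$

*If $\mathcal T$ is trivial, there is a $\theta\in\mathbb R$ such that $\sigma_-\le\mathrm{Ent}_\theta\le\sigma_+$ for all law-invariant functionals with $\sigma_-\le\rho\le\sigma_+$ on $L^\infty$.*

*Proof.* Apply (4.3) with $U=0$ to $q_X(W_n)\sim X$, where $q_X$ is the quantile function of $X$. □

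The drivers are deterministic, and $\mathcal T$ is trivial, whenever each one-step risk measure is a fixed function of the conditional law. This is the class studied by Beiglböck et al. (2026). If in addition $\rho$ is law-invariant, the two bounds in (4.5) coincide, which gives the conclusion of Kupper and Schachermayer (2009). Their theorem does not need (U).

## 5 Time-consistent risk measures on Orlicz hearts

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and unbounded with $\Phi(0)=0$. Its Orlicz heart and the Luxemburg norm are

$$M^\Phi=\{X:\mathrm E[\Phi(c|X|)]<\infty\text{ for all }c>0\},\qquad\|X\|_\Phi=\inf\{\lambda>0:\mathrm E[\Phi(|X|/\lambda)]\le1\}.$$

A monetary risk measure $\rho:M^\Phi\to\mathbb R$ is a decreasing mapping with $\rho(X+m)=\rho(X)-m$ for $m\in\mathbb R$. We call it time-consistent if its restriction to $L^\infty$ is the initial member of a family as in Definition 2.1.

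We use Theorems 4.5 and 4.6 of Cheridito and Li (2009) in the following form. A convex monetary risk measure $\rho:M^\Phi\to\mathbb R$ is norm-continuous, and

$$\rho(X)=\max_{\mathbb Q}\{\mathrm E_{\mathbb Q}[-X]-\rho^\#(\mathbb Q)\},\qquad\rho^\#(\mathbb Q)=\sup_{X\in M^\Phi}\{\mathrm E_{\mathbb Q}[-X]-\rho(X)\}, \tag{5.1}$$

where $\mathbb Q$ runs through the probability measures whose densities lie in the dual of $M^\Phi$. In particular, there are $a,b>0$ such that

$$\rho(X)\le a\qquad\text{whenever }\|X\|_\Phi\le b. \tag{5.2}$$

**Lemma 5.1** *Let $\rho:M^\Phi\to\mathbb R$ be a monetary risk measure with $\rho(0)=0$ that is convex or uniformly continuous on norm-bounded sets. Then for every $Z\in M^\Phi$, $\rho$ is uniformly norm-continuous on*

$$\mathcal S_Z=\{X:\mathbb P[|X|>x]\le\mathbb P[|Z|>x]\text{ for all }x\},$$

*and* (U) *holds. In the convex case, the rate at which $w_B$ tends to zero can be bounded in terms of $\Phi,a,b,B$ alone.*

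*Proof.* The set $\mathcal S_Z$ is norm-bounded, so only the convex case of the first statement needs a proof. Choose $k\ge0$ with $\|2(|Z|-k)^+\|_\Phi\le b$. For $Y\in\mathcal S_Z$, convexity and (5.2) give

$$\pi(2Y)-2\pi(Y)\le2\pi(2|Y|)\le4k+2a .$$

Let $0<\lambda\le1/2$ and $\|X-Y\|_\Phi\le\lambda b$. Applying convexity to $X=(1-2\lambda)Y+\lambda(2Y)+\lambda\,\frac{X-Y}{\lambda}$ yields

$$\pi(X)-\pi(Y)\le\lambda(4k+3a).$$

By symmetry, this proves uniform continuity on $\mathcal S_Z$.

For (U), take $Z=k=B$. If $|X|,|Y|\le B$, then $\mathrm E[\Phi(c|X-Y|)]\le\Phi(2cB)\,\mathrm E|X-Y|/(2B)$ for all $c>0$. So $\|X-Y\|_\Phi$ tends to zero with $\mathrm E|X-Y|$, at a rate depending only on $\Phi$ and $B$. □

### 5.1 The exponential threshold

Consider the condition

$$\liminf_{x\to\infty}\frac{\log\Phi(x)}x=0 . \tag{S}$$

It holds for $\Phi(x)=x^p$, and it fails exactly when $\Phi(x)\ge e^{cx}$ for some $c>0$ and all large $x$.

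**Lemma 5.2** *Assume* (S)*, and let $B,\delta>0$. Then there is a function $z\ge0$ on some cube with $\|z\|_\Phi\le\delta$ such that for all random variables $f$ with $|f|\le B$ and all $\theta\in[-\infty,\infty]$,*

$$K_\theta(-z)-B^2\delta/2\ \le\ K_\theta(f)-\mathrm E[f]\ \le\ K_\theta(z)+B^2\delta/2 . \tag{5.3}$$

*Proof.* By (S) there are arbitrarily large $u$ with $\log\Phi(u)\le\delta^2u/2$. Choose $N$ with $\Phi(u)\le2^N\le2\Phi(u)$. Let $z$ equal $\delta u$ at one point of $C_N$ and $0$ elsewhere. Then $\|z\|_\Phi\le\delta$, and for large $u$,

$$K_\delta(z)\ge\delta u-\delta^{-1}\log(2\Phi(u))\ge\delta u/2-\delta^{-1}\log2\ge2B .$$

This gives the right inequality for $\theta\ge\delta$. For $\theta\le\delta$ it follows from (2.1) and $z\ge0$. The left inequality follows from $K_\theta(-f)=-K_{-\theta}(f)$. □

**Theorem 5.3** *If the horizon is infinite, the following are equivalent:*

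(i) *$\Phi$ satisfies* (S).

(ii) *For every time-consistent monetary risk measure $\rho:M^\Phi\to\mathbb R$ that is convex or uniformly continuous on norm-bounded sets, there are uniformly distributed $W_n$ such that $\rho(q_X(W_n))\to\mathrm E[-X]$ for all $X\in M^\Phi$.*

(iii) *Every time-consistent convex monetary risk measure $\rho:M^\Phi\to\mathbb R$ satisfies (1.4).*

*Proof.* (i) ⇒ (ii): By Lemma 5.1, Theorem 4.4 applies. For bounded Borel functions $f$ on $[0,1]$, it gives $\pi(f(W_n))\to\pi(K_\Theta(f))$. Let $|f|\le B$, and regard the function $z$ of Lemma 5.2 as a function on $[0,1]$. Then

$$|\pi(K_\Theta(\pm z))|=\lim_n|\pi(\pm z(W_n))|\le r(\delta):=\sup_{\|Z\|_\Phi\le\delta}|\pi(Z)| .$$

Inserting $\Theta$ in (5.3) and applying $\pi$ gives $|\pi(K_\Theta(f))-\mathrm E[f]|\le r(\delta)+B^2\delta/2$. Since $\rho$ is continuous at $0$, we may let $\delta\downarrow0$. This proves (ii) for bounded $X$.

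For general $X\in M^\Phi$, the variable $q_X(W_n)$ and its truncation at $\pm k$ belong to $\mathcal S_X$. Their distance is $\|(|X|-k)^+\|_\Phi$, which does not depend on $n$ and tends to zero as $k\to\infty$. So Lemma 5.1 completes the proof of (ii).

(ii) ⇒ (iii) holds because $q_X(W_n)\sim X$.

(iii) ⇒ (i): If (S) fails, every element of $M^\Phi$ has all exponential moments. Then $\mathrm{Ent}_1$ is real-valued on $M^\Phi$. It is convex, time-consistent and law-invariant, and it exceeds $\mathrm E[-X]$ for non-constant $X$. □

Thus, under (S), any law-invariant functional below such a $\rho$ is at most the expected loss. In particular, $\rho$ cannot dominate a transformed norm risk measure of Cheridito and Li (2009) that charges a positive loading for some position. There is also a version for finite horizons.

**Corollary 5.4** *Assume* (S)*. For all $a,b,B,\varepsilon>0$ and $N\in\mathbb N$, there is a $T$, depending only on these numbers and $\Phi$, with the following property. If the horizon is at least $T$ and $\rho:M^\Phi\to\mathbb R$ is a time-consistent convex monetary risk measure satisfying (5.2), then there are $N$ independent fair signs such that $|\rho(X)-\mathrm E[-X]|\le\varepsilon$ for all functions $X$ of these signs with $|X|\le B$.*

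*Proof.* Choose $\delta\le b$ with $B^2\delta/2+a\delta/b\le\varepsilon/2$, and take $z$ from Lemma 5.2. By convexity and (5.2), $|\pi(Z)|\le a\delta/b$ whenever $\|Z\|_\Phi\le\delta$.

Regard $z$ and the functions $f:C_N\to[-B,B]$ as functions on a common cube with a common bound. By (4.2) and Lemma 5.1, there is a $T$ with the stated dependence for which Theorem 4.3 gives

$$|\pi(\varphi(\eta))-\pi(K_\Theta(\varphi))|\le\varepsilon/4\qquad\text{for }\varphi=z,\ -z\text{ and all these }f.$$

Now (5.3) yields $|\pi(f(\eta))-\mathrm E[f]|\le\varepsilon$. □

### 5.2 The lognormal threshold

In this subsection, $(\mathcal F_t)_{t\in[0,1]}$ is the augmented filtration of a Brownian motion of finite dimension, $\mathcal F=\mathcal F_1$, and Definition 2.1 is understood with $s,t\in[0,1]$. Theorem 5.3 remains true in this setting, as one sees by restricting to the times $1-2^{-n}$.

**Theorem 5.5** *In a Brownian filtration, the following are equivalent:*

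(i) *There is a $c>0$ such that $\Phi(x)\ge x\exp(c\sqrt{\log x})$ for all large $x$.*

(ii) *There is a non-linear, time-consistent coherent risk measure $\rho:M^\Phi\to\mathbb R$.*

(iii) *There is a non-linear, time-consistent convex monetary risk measure $\rho:M^\Phi\to\mathbb R$.*

*Proof.* (i) ⇒ (ii): Let $\Psi(y)=\sup_{x\ge0}\{xy-\Phi(x)\}$. For large $y$, (i) gives $xy\le\Phi(x)$ as soon as $x\ge\exp((\log y)^2/c^2)$. Hence $\Psi(y)\le\exp(C(\log y)^2)$ for some $C$ and all large $y$.

Let $W$ be a component of the Brownian motion. Let $\mathcal Q$ consist of the measures with densities

$$Z=\exp\Big(\int_0^1q_t\,dW_t-\frac12\int_0^1q_t^2\,dt\Big),\qquad q\text{ predictable},\ |q|\le\kappa .$$

The family $\rho_t(X)=\operatorname{ess\,sup}_{\mathbb Q\in\mathcal Q}\mathrm E_{\mathbb Q}[-X\,|\,\mathcal F_t]$ is coherent and time-consistent (Chen and Epstein, 2002; Delbaen, 2006). It is non-linear for $\kappa>0$. All these densities satisfy $\mathbb P[Z>y]\le\exp(-(\log y)^2/(2\kappa^2))$ for $y\ge1$. So $\mathrm E[\Psi(Z)]$ is bounded over $\mathcal Q$ if $2\kappa^2C<1$. By Young's inequality $Z|X|\le\Psi(Z)+\Phi(|X|)$, the formula for $\rho_0$ is then real-valued on $M^\Phi$.

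(ii) ⇒ (iii) is trivial.

(iii) ⇒ (i): We switch rapidly between two measures of finite penalty. This keeps the penalty under control and creates a lognormal factor in the density.

Since $\rho$ is not linear, (5.1) provides $\mathbb Q'\ne\mathbb Q''$ with finite penalty. The measures $\mathbb Q^0=(2\mathbb Q'+\mathbb Q'')/3$ and $\mathbb Q^1=(\mathbb Q'+2\mathbb Q'')/3$ also have finite penalty. Write the density process of $\mathbb Q^1$ with respect to $\mathbb Q^0$ as $e^{L}$. It is a non-constant $\mathbb Q^0$-martingale with values in $[1/2,2]$. It is continuous because it is a quotient of Brownian martingales. So $\mathbb Q^0[\langle L\rangle_1>0]>0$.

Fix $n$, and put $t_i=i/n$ and $\Delta_i=L_{t_i}-L_{t_{i-1}}$. We split the penalties over time as in Föllmer and Penner (2006). For $k=0,1$, define $\mathbb Q^0$-almost surely

$$\gamma^k_i=\operatorname{ess\,sup}\big\{\mathrm E_{\mathbb Q^k}[X\,|\,\mathcal F_{t_{i-1}}]:\ X\in L^\infty(\mathcal F_{t_i}),\ \pi_{t_{i-1}}(X)=0\big\}\ge0 .$$

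By locality, these families are directed upwards. If $X_i$ is admissible for $\gamma^k_i$, then $\pi(X_1+\dots+X_n)=0$. Therefore $\sum_i\mathrm E_{\mathbb Q^k}[\gamma_i^k]\le\rho^\#(\mathbb Q^k)$. The sums $\Gamma_i=\sum_{j\le i}(\gamma_j^0+\gamma_j^1)$ are $\mathcal F_{t_{i-1}}$-measurable, and

$$\mathrm E_{\mathbb Q^0}[\Gamma_n]\le\rho^\#(\mathbb Q^0)+2\rho^\#(\mathbb Q^1). \tag{5.4}$$

For $s\in\{0,1\}^n$, define $\mathbb Q^s$ by $d\mathbb Q^s/d\mathbb Q^0=\exp(\sum_is_i\Delta_i)$. From $t_{i-1}$ to $t_i$, it has the conditional probabilities of $\mathbb Q^{s_i}$. Let $X\ge0$ be bounded, and put $V_i=\pi_{t_i}(X)\ge0$. Since $\pi_{t_{i-1}}(V_i-V_{i-1})=0$,

$$\mathrm E_{\mathbb Q^s}[V_i-V_{i-1}\,|\,\mathcal F_{t_{i-1}}]\le\Gamma_i-\Gamma_{i-1}.$$

For $M>0$, multiply by $1_{\{\Gamma_i\le M\}}$, sum over $i$ and take expectations. This gives

$$\mathrm E_{\mathbb Q^s}\big[X1_{\{\Gamma_n\le M\}}\big]\le\pi(X)+M . \tag{5.5}$$

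As $n\to\infty$, $\sum_i\Delta_i^2\to\langle L\rangle_1$ and $\max_i|\Delta_i|\to0$ in $\mathbb Q^0$-probability. Together with (5.4) and $\mathbb Q^0\ll\mathbb P$, this yields $M,\sigma,\delta>0$ and $\varepsilon_n\to0$ such that, for large $n$, the event

$$A_n=\Big\{\Gamma_n\le M,\ \ \frac{d\mathbb Q^0}{d\mathbb P}\ge\delta,\ \ \sum_i\Delta_i^2\ge\sigma^2,\ \ \max_i|\Delta_i|\le\varepsilon_n\Big\}$$

has $\mathbb P[A_n]\ge\delta$.

Fix a large $x$, put $u=\sqrt{\log x}$, and let $\bar F$ be the standard normal tail function. By the Berry–Esseen inequality, if $n$ is large enough, then for every $\omega\in A_n$ at least the fraction $\bar F(u)/2$ of all $s$ satisfy $\sum_i(2s_i-1)\Delta_i(\omega)\ge\sigma u$. By Fubini's theorem, there is an $s$ for which this inequality holds on a subset of $A_n$ of probability at least $\delta\bar F(u)/2$. On this subset,

$$\frac{d\mathbb Q^s}{d\mathbb P}=\frac{d\mathbb Q^0}{d\mathbb P}\exp\Big(\frac{L_1}2+\frac12\sum_i(2s_i-1)\Delta_i\Big)\ge\frac\delta2\,e^{\sigma u/2}.$$

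Since $\Phi$ grows at least linearly, $\delta\bar F(u)/2\ge x^{-2/3}\ge1/\Phi(x)$ for large $x$. So the subset contains an event $A$ with $\mathbb P[A]=1/\Phi(x)$. For $X=bx1_A$ we have $\|X\|_\Phi\le b$, and (5.5) and (5.2) give

$$\frac{b\delta}2\cdot\frac{x\,e^{\sigma\sqrt{\log x}/2}}{\Phi(x)}\le a+M .$$

The constants do not depend on $x$. This proves (i) for every $c\in(0,\sigma/2)$. □

## 6 Examples

**6.1 The parameter has to be random.** Let the filtration be generated by $\xi_1,\xi_2,\dots$, and put $A=\{\xi_1=1\}$. For $t\ge1$, let $\pi_t(X)$ equal $\mathrm E[X|\mathcal F_t]$ on $A$ and $\log\mathrm E[e^X|\mathcal F_t]$ on $A^c$. Put

$$\pi(X)=\tfrac12\mathrm E[X\,|\,A]+\tfrac12\log\mathrm E[e^X\,|\,A^c].$$

This family is convex and time-consistent, and it satisfies (U). Suppose that (4.5) held with a constant $\theta$.

If $\mathbb P[D]=1/4$ and $x>0$, then $\pi(x1_D)\le3x/4$. For $\theta>0$, however, $K_\theta(x1_D)/x\to1$ as $x\to\infty$. So $\theta\le0$.

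If $Y$ is uniform on $[0,1]$, its conditional density given $A^c$ is at most $2$, so its conditional variance is at least $1/48$. Hence $\pi(Y)\ge1/2+c$ for a constant $c>0$ that does not depend on $Y$. This contradicts $K_\theta(Y)\le1/2$.

**6.2 The exceptional event in Theorem 4.3 is needed.** On $\Omega=C_T$, let $\pi_t(X)(\omega)=X(\omega_1,\dots,\omega_t,1,\dots,1)$. This family is linear and time-consistent. For a fair sign $\eta$, the values $\pi_t(\eta)$ and $\pi_t(-\eta)$ differ by $2$. Every entropic risk measure gives $\eta$ and $-\eta$ the same value.

**6.3 The horizon in Corollary 5.4 must depend on the constants in (5.2).** For a finite horizon $T$, take the worst case over all measures whose one-step conditional densities lie in $[1/4,4]$. This defines a time-consistent coherent risk measure. It is real-valued on $L^1$, because the densities are bounded by $4^T$. Every density with values in $[1/2,2]$ is admissible. The choice $1+(s-\mathrm E[s])/4$ with $s=\mathrm{sign}(\mathrm E[X]-X)$ gives

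$$\rho(X)\ge\mathrm E[-X]+\tfrac14\,\mathrm E\big|X-\mathrm E[X]\big| .$$

So a loading can be guaranteed for each fixed horizon. By Corollary 5.4, this loading is incompatible with a bound (5.2) that is uniform in $T$.

**6.4 Convexity is needed in Theorem 5.5.** In a Brownian filtration, let $(\pi_t)$ be the non-linear expectation of Peng (1997) with generator $\min\{|z|,1\}$. It is time-consistent and satisfies $\mathrm E[X]\le\pi(X)\le\mathrm E[X]+1$. The first inequality is strict for non-constant $X$, so $\pi$ is not linear. The formula $\inf_m\sup_n\pi((X\wedge n)\vee(-m))$ extends it from $L^\infty$ to a real-valued, increasing, cash-additive functional on $L^1$.
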